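# LAGRANGE FORMULA AND ROLLE THEOREM FOR CONTROL SYSTEMS WITH BOUNDARY CONDITIONS

Claude

*Autonomous unpublished manuscript*

This note studies the uniqueness of the state in control problems with boundary conditions. Consider a system in $\mathbb R^n$, on an interval of length $\tau$, whose Jacobian is continuous and bounded by $L$. We show that the terminal increment between two trajectories is obtained exactly from the initial one by linearizing along a single trajectory disturbed by impulses. For $n$ affine two-point boundary conditions we prove a Rolle theorem: if two solutions lie at distance $\rho$ and one of them is nonresonant, then a bounded additive control of $L^1$-norm at most $2\lceil n/2\rceil e^{L\tau/2}\rho+\varepsilon$ produces a resonant solution. The factor $2\lceil n/2\rceil$ is best possible in every dimension. It follows that the operator of such a boundary value problem, acting on all Lipschitz paths in a convex domain, is injective whenever it is locally injective. No properness or growth condition is needed for this conclusion.

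**1. Introduction.** If boundary conditions are regarded as a part of the dynamics, then the cost should be a function of the control, and so each control should determine one state. Vasilieva [18] studied the maximum principle and singular controls from this point of view, and her work meets this issue twice. First, she represents the state increment by a mean weighted Jacobian, which she motivates by the Lagrange mean value theorem [18, Remark 3.4]. The integral representation is valid, but a vector function need not have an intermediate point. Second, she imposes the *resolvability condition*, which says that the linearized boundary value problem (BVP) is not at resonance, and observes that it does not ensure uniqueness [18, Remark 4.5]. Indeed, one control in her final example has two costs.

For maps of $\mathbb R^n$, $n\ge2$, local invertibility does not imply injectivity, even in the polynomial case [17]. The usual uniqueness criteria for systems therefore ask for more. Some require nonresonance for averages of Jacobians or for a convex family of comparison systems (see [7, 12]). Others require properness or a bound on the inverse of the linearization, and then apply a global inversion theorem (see [2, 4]). John's radius of injectivity [11] likewise depends on the conditioning of the derivative. Much more is known about the passage from local to global behavior for scalar periodic equations [14], where the ordinary Rolle theorem is available.

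We show that the Lagrange and Rolle theorems hold for systems of any dimension, once the intermediate point is replaced by a controlled trajectory. Let $\dot x=g(x,t)$ have a continuous Jacobian bounded by $L$ on a time interval of length $\tau$, and take two trajectories at uniform distance $\rho$. Their increment is then reproduced at both ends by the linearization along one trajectory that receives impulses of total size at most
$$2\lceil n/2\rceil\,e^{L\tau/2}\rho \tag{1.1}$$
(Section 3). Suppose also that both trajectories satisfy the same $n$ affine two-point conditions and that one of them is nonresonant. Then resonance is produced by an ordinary bounded additive control whose $L^1$-norm exceeds (1.1) by as little as we wish (Section 4). This bound involves neither second derivatives nor the conditioning of the BVP. Its dimensional factor is sharp (Section 6), and a variant grows only linearly in $L\tau$.

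The main consequence is that, for affine two-point conditions and paths in a convex domain, *local injectivity of the BVP operator at every path implies its global injectivity*. To our knowledge this is new for systems. A similar phenomenon occurs, for algebraic reasons, in free analysis [16]. If the inverses of all linearizations are uniformly bounded, the conclusion follows quickly by relaxation. Example 6.2 shows that this argument is not available in general.

The additive control acts on all components of the state. In Section 5 we dispense with it for autonomous systems that have a bounded Jacobian and are approximately controllable in arbitrarily small time. For such systems with affine two-point conditions, the resolvability condition on admissible processes does imply uniqueness. Their control domains need not be convex, but they are necessarily unbounded. For compact control domains the implication is false (Example 6.3).

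The proofs use several known ideas. Halving a chord goes back to the universal chord theorem [13], and repeated subdivision is a known route to the scalar mean value theorem (see [5]). For vector functions, the classical substitute for that theorem is a convex combination of derivatives [15]. We parametrize switching functions by a sphere, as in the Hobby–Rice theorem and necklace splitting [1, 10], and exploit an odd symmetry of the kind used in controllability by Brunovský [3]. Lemma 4.1 is a variant with parameters of Gromov's Borsuk–Ulam theorem for binary trees [8]. The new element is an exact halving of increments of a nonlinear flow, which makes these tools applicable.

**2. Problem statement and preliminaries.** The problem of [18] is
$$J(u)=\varphi(x(t_0),x(t_1))+\int_T F(x,u,t)\,dt\longrightarrow\min, \tag{2.1}$$
$$\dot x=f(x,u,t),\qquad u(t)\in U,\qquad \Phi(x(t_0),x(t_1))=0. \tag{2.2}$$
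Here $T=[t_0,t_1]$, $\tau=t_1-t_0$, $x(t)\in\mathbb R^n$, and $f,F,f_x,F_x$ are continuous. We allow any closed set $U\subset\mathbb R^r$. Controls are bounded and measurable, and a pair satisfying (2.2) is an *admissible process*.

In Sections 3 and 4 we fix a control and put $g(x,t)=f(x,u(t),t)$. Unless stated otherwise, we work there under the following assumption, whose first part is automatic for such $g$.

ASSUMPTION 2.1. (a) The function $g$ is measurable in $t$ and differentiable in $x$. For $x$ in any compact set, $g$ and $g_x$ are bounded, and $g_x$ is continuous in $x$ uniformly with respect to $t$.

(b) $\|g_x(x,t)\|\le L$ on $\mathbb R^n\times T$.

Every Lipschitz path $y$ is a trajectory of
$$\dot y=g(y,t)+w(t) \tag{2.3}$$
for exactly one bounded *additive control* $w$. An *impulsive trajectory* of *mass* at most $m$ is a bounded function satisfying
$$y(t)=y(t_0)+\int_{t_0}^t g(y,s)\,ds+\sum_{r_i\le t}c_i,\qquad r_i\in(t_0,t_1],\qquad \sum_i|c_i|\le m. \tag{2.4}$$
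For a bounded measurable path $y$, define the fundamental matrix $X_y$ by
$$\dot X_y=g_x(y(t),t)X_y,\qquad X_y(t_0)=I. \tag{2.5}$$
By the Gronwall lemma, the fundamental matrices of two linear systems with coefficients $A,A'$ bounded by $L$ differ by at most $e^{2L\tau}\|A-A'\|_1$. Hence, on a uniformly bounded set of paths, $y\mapsto X_y$ is uniformly continuous from $L^1$ to $C$.

Fix an integer $q\ge1$. We use the *nodes* $s_i=t_0+i\tau/q$, $0\le i\le q$, and the constants
$$M=nq,\qquad \nu=2\lceil M/2\rceil,\qquad E=e^{L\tau/(2q)},\qquad K=\nu E. \tag{2.6}$$
For $q=1$, $K\rho$ is the quantity (1.1). For $q=\max\{1,\lceil L\tau/2\rceil\}$ we have $K\le e(n+1)(1+L\tau/2)$.

If $|\dot k|\le L|k|$, then $|k(t)-k(s)|\le(e^{L|t-s|}-1)|k(s)|$. Suppose also that $|\dot h|\le L|h|$, $\|h\|_\infty\le\rho$, and $|k-h|\le\alpha$ at all nodes. Comparison with the nearest node gives
$$\|k\|_\infty\le E(\rho+\alpha),\qquad \|k-h\|_\infty\le 2(E-1)\rho+E\alpha. \tag{2.7}$$

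In Sections 4 and 5 the boundary conditions are affine:
$$\mathcal By:=D_0y(t_0)+D_1y(t_1)=d,\qquad D_0,D_1\in\mathbb R^{n\times n}. \tag{2.8}$$
A path $y$ is *resonant* if it violates the resolvability condition
$$\det\,[D_0+D_1X_y(t_1)]\ne0. \tag{2.9}$$
The *operator of the BVP* is
$$\mathcal N:W^{1,\infty}\to L^\infty\times\mathbb R^n,\qquad \mathcal Ny=(\dot y-g(y,\cdot),\ \mathcal By). \tag{2.10}$$
A Lipschitz path is *branching* if $\mathcal N$ is injective on no $W^{1,\infty}$-neighborhood of it.

**3. Lagrange formula.** We divide an increment into two parts, each of which is again an increment, and choose the division so that the parts agree at the nodes. Repeating this operation leads to an infinitesimal increment.

**3.1. Halving of an increment.** A *chord* is a pair $(a,k)$, where $a$ is bounded and measurable, $k$ is absolutely continuous, and
$$\dot k=g(a+k,t)-g(a,t). \tag{3.1}$$
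In particular, $|\dot k|\le L|k|$. Given a chord and a measurable function $\sigma:T\to\{-1,1\}$, let $k^\sigma$ solve the Lipschitz initial value problem
$$\dot\kappa=\begin{cases}g(a+\kappa,t)-g(a,t),&\sigma(t)=1,\\ g(a+k,t)-g(a+k-\kappa,t),&\sigma(t)=-1,\end{cases}\qquad \kappa(t_0)=\tfrac12k(t_0), \tag{3.2}$$
and put
$$a^\sigma=a+\mathbf 1_{\{\sigma=-1\}}(k-k^\sigma). \tag{3.3}$$
Thus $\sigma$ selects the end of the old chord to which the new one is attached.

LEMMA 3.1. *The pair $(a^\sigma,k^\sigma)$ is a chord. As an element of $L^1\times C$, it depends continuously on $(a,k,\sigma)\in L^1\times C\times L^1$. Moreover,*
$$k^\sigma+k^{-\sigma}=k, \tag{3.4}$$
$$a^\sigma-a=\mathbf 1_{\{\sigma=-1\}}k^{-\sigma},\qquad g(a^\sigma,t)-g(a,t)=\mathbf 1_{\{\sigma=-1\}}\dot k^{-\sigma}\quad\text{a.e.} \tag{3.5}$$

PROOF. The first assertion is read from (3.2) and (3.3), and continuity follows from the Gronwall lemma. Put $\kappa=k-k^\sigma$ and subtract (3.2) from (3.1). Where $\sigma=1$ we obtain $\dot\kappa=g(a+k,t)-g(a+k-\kappa,t)$. Where $\sigma=-1$ we obtain $\dot\kappa=g(a+\kappa,t)-g(a,t)$. So $\kappa$ solves (3.2) for $-\sigma$, which proves (3.4). Formulas (3.5) follow from (3.3), (3.4), and the equation for $k^{-\sigma}$. □

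For $p=(p_0,\dots,p_M)$ in the unit sphere $S^M$, divide $T$ into consecutive intervals of lengths $\tau p_i^2$, and let $\sigma_p$ equal $\operatorname{sign}p_i$ on the $i$th interval. The map $p\mapsto\sigma_p$ is continuous into $L^1$ and odd. Exactly one of the functions $\pm\sigma_p$ equals $1$ just after $t_0$, and we call it *leading*. A leading function changes sign at most $M$ times. After modification at finitely many points, it equals $-1$ exactly on a union of at most $\nu/2$ intervals $[r,r')$ with $t_0<r<r'\le t_1$.

**3.2. Passage to the limit.** Let $x,\tilde x$ solve $\dot x=g(x,t)$, and put $h=\tilde x-x$, $\rho=\|h\|_\infty$. Start with the chord $(a_0,k_0)=(x,h)$. Given $(a_{j-1},k_{j-1})$, consider
$$S^M\ni p\longmapsto\big(k_{j-1}^{\sigma_p}(s_i)-k_{j-1}^{-\sigma_p}(s_i)\big)_{i=1}^q\in\mathbb R^M.$$
This map is continuous and odd, so it has a zero $p$ by the Borsuk–Ulam theorem. Let $\sigma_j$ be the leading one of $\pm\sigma_p$, and set
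$$a_j=a_{j-1}^{\sigma_j},\qquad k_j=k_{j-1}^{\sigma_j},\qquad k_j'=k_{j-1}^{-\sigma_j}.$$
By (3.4) and induction, $k_j=k_j'=2^{-j}h$ at every node. Therefore (2.7), with $\alpha=0$, applies to $2^jk_j$ and $2^jk_j'$. By (3.5), the paths $a_j$ converge uniformly to
$$y=x+\sum_{j\ge1}\mathbf 1_{\{\sigma_j=-1\}}k_j'. \tag{3.6}$$
This path has the same end values as $x$. By (2.7), $y(t)$ is within $2(E-1)\rho$ of the segment $[x(t),\tilde x(t)]$.

Formulas (3.5) also show that passing from $a_{j-1}$ to $a_j$ preserves (2.4) and adds at most $\nu$ impulses, each of size at most $2^{-j}E\rho$. Hence $y$ is an impulsive trajectory of mass at most $\nu E\rho$.

Finally, $2^jk_j$ solves the linear system with matrix $\int_0^1g_x(a_j+\theta k_j,t)\,d\theta$ and initial value $h(t_0)$. These matrices converge uniformly to $g_x(y,t)$, so $2^jk_j\to X_yh(t_0)$. Evaluation at the nodes completes the proof of the following theorem.

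THEOREM 3.2 (Lagrange formula). *Let Assumption 2.1 hold, let $x,\tilde x$ solve $\dot x=g(x,t)$, and put $\rho=\|\tilde x-x\|_\infty$. For every $q\ge1$ there is an impulsive trajectory $y$ of mass at most $K\rho$, with the same end values as $x$, such that*
$$\tilde x(s_i)-x(s_i)=X_y(s_i)\,\big(\tilde x(t_0)-x(t_0)\big),\qquad i=0,\dots,q. \tag{3.7}$$
*The distance from $y(t)$ to $[x(t),\tilde x(t)]$ is at most $2(E-1)\rho$.*

REMARK 3.3. The boundary conditions have played no role so far. If (2.2) has two solutions $x\ne\tilde x$ for one control, then
$$\dot z=f_x(y(t),u(t),t)z,\qquad \Phi\big(x(t_0)+z(t_0),\,x(t_1)+z(t_1)\big)=0$$
has a nontrivial solution. This holds for any $\Phi$, with any number of components. The coefficient is an actual value of $f_x$, so the convex hull can be omitted from uniqueness tests by linearization.

**4. Rolle theorem.** If $\mathcal Bx=\mathcal B\tilde x$ and $x\neq\tilde x$, the path in Theorem 3.2 is resonant. However, it may have infinitely many jumps. Smoothing them may destroy the resonance, since the determinant in (2.9) need not change sign. We therefore smooth first and choose all the switching functions afterwards, simultaneously.

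**4.1. Simultaneous halving.** Fix $j\ge1$. The words of length at most $j$ in the letters $+,-$ form a binary tree. Let $W$ be the set of words of length less than $j$, and call the words of length $j$ *leaves*. An automorphism $\gamma$ of the rooted tree is determined by arbitrary signs $e_v(\gamma)$, $v\in W$, through the rule
$$\gamma(vs)=\gamma(v)\,\big(e_v(\gamma)s\big),\qquad s=\pm.$$
These automorphisms form a group $\Gamma$ of order $2^{|W|}$, which acts on $P=(S^M)^W$ by
$$(\gamma p)_{\gamma v}=e_v(\gamma)\,p_v. \tag{4.1}$$
The action is free. Indeed, if $v$ is a shortest word with $e_v(\gamma)=-1$, then $\gamma v=v$ and $(\gamma p)_v=-p_v$.

LEMMA 4.1. *Let $B\subset\mathbb R^n$ be a closed ball, and let $G:B\to\mathbb R^n$ be continuous, nonzero on $\partial B$, and of odd degree at $0$. Let $Q:P\times B\to\mathbb R^n$ and, for each leaf $l$, $V_l:P\times B\to\mathbb R^M$ be continuous maps such that*
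$$Q(\gamma p,\eta)=Q(p,\eta),\qquad V_{\gamma l}(\gamma p,\eta)=V_l(p,\eta).$$
*If $|Q-G|<|G|$ on $P\times\partial B$, then there is a point at which $Q=0$ and all the $V_l$ coincide.*

PROOF. For $v\in W$, let $Z_v$ be the sum of $V_l$ over the leaves beginning with $v+$, minus the sum over those beginning with $v-$. If all $Z_v$ vanish, then all $V_l$ coincide. We have $Z_{\gamma v}(\gamma p,\eta)=e_v(\gamma)Z_v(p,\eta)$. Thus $((Z_v),Q)$ is equivariant, and defines a section of a vector bundle over the compact manifold $(P/\Gamma)\times B$. The rank of the bundle and the dimension of the base both equal $M|W|+n$.

The intersection number modulo 2 with the zero section is invariant under homotopies that have no zeros on the boundary [9, Chapter 5]. Let $\pi:S^M\to\mathbb R^M$ omit the last coordinate. Let $G_1$ be a sufficiently close smooth approximation of $G$ having $0$ as a regular value. The linear homotopy from our section to $((\pi p_v),G_1(\eta))$ has no boundary zeros, because its last component has none.

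The zeros of the latter section are transversal. They are given by $G_1(\eta)=0$ together with the condition that every $p_v$ is a pole. The $2^{|W|}$ choices of poles form one orbit of $\Gamma$, and $G_1$ has an odd number of zeros. The intersection number is therefore odd, and the original section vanishes somewhere. □

**4.2. Construction of a bounded control.** Let $x\ne\tilde x$ solve $\dot x=g(x,t)$ with conditions (2.8), and keep the notation $h,\rho$. Let $x+h_\eta$ be the solution with initial value $x(t_0)+\eta$, and put $G(\eta)=\mathcal Bh_\eta$. Then $\eta_0=h(t_0)$ is a nonzero root of $G$.

Suppose that $\tilde x$ is nonresonant or nonbranching. In the first case $G'(\eta_0)$ is invertible. In the second case, note that $\eta\mapsto x+h_\eta$ is continuous into $W^{1,\infty}$ and that $\mathcal N(x+h_\eta)=(0,d+G(\eta))$. In both cases $G$ is injective near $\eta_0$.

Fix $\alpha>0$. Choose a closed ball $B$ centered at $\eta_0$, with $0\notin B$, on which $G$ is injective and $\|h_\eta-h\|_\infty\le\alpha$. Being injective, $G$ has degree $\pm1$ on $B$. Choose $\mu\in(0,\alpha]$ with
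$$(\|D_0\|+\|D_1\|)\,\mu<\min_{\partial B}|G|. \tag{4.2}$$

*Step 1: a tree of chords.* For $(p,\eta)\in P\times B$, place the chord $(x,h_\eta)$ at the root and define
$$(a_{v\pm},k_{v\pm})=\big(a_v^{\pm\sigma_{p_v}},\,k_v^{\pm\sigma_{p_v}}\big).$$
These chords depend continuously on $(p,\eta)$. By (4.1) and induction, the chord at $\gamma v$ for $(\gamma p,\eta)$ equals the chord at $v$ for $(p,\eta)$. By (3.4), $k_v$ is the sum of $k_l$ over the leaves beginning with $v$. In particular,
$$\sum_l k_l=h_\eta. \tag{4.3}$$

Put $C=e^{L\tau}\max_B|\eta|$, which does not depend on $j$. Since $k_v(t_0)=2^{-|v|}\eta$, we have $\|k_v\|_\infty\le2^{-|v|}C$, and then $\|a_v-x\|_\infty\le C$ by (3.5). The function $2^jk_l$ solves the linear system with matrix $\int_0^1g_x(a_l+\theta k_l,t)\,d\theta$. Hence we can fix $j$ so large that
$$\|2^jk_l-X_{a_l}\eta\|_\infty\le\mu/3\quad\text{for all }p,\eta,l. \tag{4.4}$$

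*Step 2: smoothing.* Let $\chi\ge0$ be smooth, with integral 1 and compact support in $(0,\delta)$. Put $T_\delta=[t_0,t_1-\delta)$ and, extending functions by zero, define on $T$
$$b_l=\mathbf 1_{T_\delta}(a_l-x),\qquad y_l=x+\chi*b_l,$$
$$R_l=\chi*\big[\mathbf 1_{T_\delta}\big(g(a_l,\cdot)-g(x,\cdot)\big)\big]-\big(g(y_l,\cdot)-g(x,\cdot)\big).$$
The function $y_l-x$ is smooth, is bounded by $C$, and has compact support in $(t_0,t_1)$. It depends continuously on $(p,\eta)$ in the $C^1$ norm.

The paths $a_l$ form a compact subset of $L^1$, and so do the functions $g(a_l,\cdot)$. Thus $y_l\to a_l$ and $R_l\to0$ in $L^1$ as $\delta\to0$, uniformly in $p,\eta,l$. Fix $\delta$ so that
$$\|X_{y_l}\eta-X_{a_l}\eta\|_\infty\le\mu/3,\qquad \|R_l\|_1\le\alpha, \tag{4.5}$$
and so that $h$ varies by at most $\alpha$ on intervals of length $\delta$.

*Step 3: exact resonance.* For $\lambda>0$, let $z_l^\lambda$ solve
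$$\dot z=\lambda^{-1}\big(g(y_l+\lambda z,t)-g(y_l,t)\big),\qquad z(t_0)=\eta. \tag{4.6}$$
These functions are continuous in $(p,\eta)$ and bounded in $W^{1,\infty}$. As $\lambda\to0$, they converge to $z_l^0=X_{y_l}\eta$ uniformly in all variables. By (4.4) and (4.5), for all small $\lambda\ge0$,
$$\|z_l^\lambda-2^jk_l\|_\infty\le\mu. \tag{4.7}$$
Apply Lemma 4.1 to
$$V_l=\big(z_l^\lambda(s_1),\dots,z_l^\lambda(s_q)\big),\qquad Q=2^{-j}\sum_l\mathcal Bz_l^\lambda.$$
The symmetry conditions follow from Step 1. The inequality on $P\times\partial B$ follows from (4.2), (4.3), and (4.7). We obtain a point $(p^\lambda,\eta^\lambda)$ at which $Q=0$ and all $z_l^\lambda$ agree at the nodes. Both ends of $T$ are nodes, so $\mathcal Bz_l^\lambda=0$ for every leaf. For $\lambda>0$, equation (4.6) now gives
$$\mathcal N(y_l+\lambda z_l^\lambda)=\mathcal N(y_l),\qquad z_l^\lambda\ne0.$$
Let $\lambda\to0$ along a sequence on which $(p^\lambda,\eta^\lambda)$ converges to some $(p,\eta)$. At this limit point every $y_l$ is branching. It is also resonant, because $\mathcal Bz_l^0=0$ and $\eta\ne0$. The functions $z_l^0$ still agree at the nodes.

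*Step 4: the size of the control.* We work at the point just found. By (4.3) and (4.7), the common value of the $z_l^0$ at a node is within $\mu$ of $h_\eta$. Hence $|2^jk_l-h|\le2\mu+\alpha\le3\alpha$ at the nodes. Averaging over the leaves beginning with $v$ gives the same estimate for $2^{|v|}k_v$. By (2.7),
$$\|2^{|v|}k_v\|_\infty\le E(\rho+3\alpha),\qquad \|2^{|v|}k_v-h\|_\infty\le2(E-1)\rho+3E\alpha. \tag{4.8}$$

Let $l$ be the leaf reached by choosing the leading switching function at every vertex. Let $k_i'$ be the increment at the child not chosen at depth $i$. By (3.5),
$$b_l=\sum_{i=1}^j\mathbf 1_{I_i}k_i', \tag{4.9}$$
where each $I_i\subset T_\delta$ is a union of at most $\nu/2$ intervals. Again by (3.5), the distributional derivative of $b_l$ is
$$\mathbf 1_{T_\delta}\big(g(a_l,\cdot)-g(x,\cdot)\big)+\mathfrak m,$$
where $\mathfrak m$ is the atomic measure formed by the jumps in (4.9). By (4.8), its total variation is at most $\nu E(\rho+3\alpha)$. The additive control of $y_l$ is $w=\chi*\mathfrak m+R_l$, so
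$$\|w\|_1\le K(\rho+3\alpha)+\alpha.$$
Finally, (4.8), (4.9), and the choice of $\delta$ place $y_l(t)$ within $2(E-1)\rho+(3E+1)\alpha$ of $[x(t),\tilde x(t)]$. Since $\alpha$ was arbitrary, we have proved our main result.

THEOREM 4.2 (Rolle theorem). *Let Assumption 2.1 hold. Let $x\ne\tilde x$ solve $\dot x=g(x,t)$ with the affine conditions (2.8), and suppose that $\tilde x$ is nonresonant or nonbranching. Put $\rho=\|\tilde x-x\|_\infty$. Then, for every $q\ge1$ and $\varepsilon>0$, there are a bounded control $w$ and a solution $y$ of (2.3), (2.8) such that*

(1) *$y$ is both resonant and branching;*

(2) *$\|w\|_1\le K\rho+\varepsilon$;*

(3) *$y-x$ is smooth and vanishes near $t_0$ and $t_1$;*

(4) *the distance from $y(t)$ to $[x(t),\tilde x(t)]$ is at most $2(E-1)\rho+\varepsilon$.*

REMARK 4.3. Suppose that (2.9) holds for every solution of (2.3), (2.8) with $w$ bounded and $\|w\|_1<R$. Then any two solutions of the undisturbed BVP are at distance at least $R/K$. No lower bound on the determinant is needed.

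**4.3. From local to global uniqueness.** Statement (4) allows us to drop the global Lipschitz condition.

THEOREM 4.4. *Let $\Omega\subset\mathbb R^n$ be open and convex, and let $g$ satisfy Assumption 2.1(a) on $\Omega\times T$.*

(1) *If $\mathcal N$ is locally injective on the set of Lipschitz paths in $\Omega$, then it is injective on that set.*

(2) *If (2.9) holds for every Lipschitz path in $\Omega$ satisfying (2.8), then (2.3), (2.8) has at most one solution in $\Omega$ for every bounded $w$.*

PROOF. Suppose that $x\ne\tilde x$ and $\mathcal Nx=\mathcal N\tilde x=(w_0,d)$. Replacing $g$ by $g+w_0$, we may take $w_0=0$. The union of the segments $[x(t),\tilde x(t)]$ is a compact subset of $\Omega$. Multiply $g$ by a smooth function of $x$ that has compact support in $\Omega$ and equals 1 on an open neighborhood $\Omega'$ of this union. Assumption 2.1 then holds with some $L$.

By hypothesis, $\tilde x$ is nonbranching in case (1) and nonresonant in case (2). Since $E\to1$ as $q\to\infty$, Theorem 4.2 provides a resonant and branching path in $\Omega'$ that satisfies (2.8). This contradicts either hypothesis. □

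The theorem also applies to the BVP of the maximum principle. Consider (2.1)–(2.2) with $U$ compact, boundary conditions (2.8) of rank $n$, and $\varphi$ a polynomial of degree at most two. Conditions (2.8) and the conjugate boundary conditions of [18] then form $2n$ affine conditions on $(x,\psi)$. Put
$$\mathcal H(x,\psi,t)=\max_{u\in U}\big[\langle\psi,f(x,u,t)\rangle-F(x,u,t)\big].$$
Suppose that $\mathcal H$ has continuous first and second derivatives in $(x,\psi)$ on $\Omega\times T$, where $\Omega\subset\mathbb R^{2n}$ is open and convex. This allows some nonconvex $U$, but excludes switchings at which $(\dot x,\dot\psi)$ jumps.

Replace $f$ by $f+w_1(t)$ and $F$ by $F+\langle w_2(t),x\rangle$. At a maximizing $u$, the bracket above has the same gradient in $(x,\psi)$ as $\mathcal H$. Hence the normal extremals in $\Omega$ of the disturbed problem are exactly the solutions of
$$\dot x=\mathcal H_\psi+w_1,\qquad \dot\psi=-\mathcal H_x+w_2$$
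with those $2n$ conditions. The linearization of this BVP is the Jacobi BVP, and Theorem 4.4(2) gives the following.

COROLLARY 4.5. *Under these hypotheses, suppose that the Jacobi BVP has only the trivial solution along every normal extremal in $\Omega$, for all bounded $w_1,w_2$. Then each of these problems has at most one normal extremal $(x,\psi)$ in $\Omega$.*

**5. Controllable systems.** We now use only the controls of (2.2). The number of inputs may be smaller than $n$.

ASSUMPTION 5.1. The function $f=f(x,u)$ does not depend on $t$, and $\|f_x\|\le L$ on $\mathbb R^n\times U$. For any $\xi,\xi'\in\mathbb R^n$ and $\varepsilon>0$, some control steers $\xi$ to within $\varepsilon$ of $\xi'$ in time less than $\varepsilon$.

For instance, this holds for $z^{(n)}=\phi(z,\dots,z^{(n-1)})+u$, $u\in\mathbb R$, if $\phi$ has a bounded continuous gradient. We first make the steering continuous, by the usual chattering method [6].

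LEMMA 5.2. *Let Assumption 5.1 hold and let $R,\varepsilon>0$. For every sufficiently small $\delta>0$ there are controls $u_c$ on $[0,\delta]$, $|c|\le2R$, uniformly bounded and $L^1$-continuous in $c$, such that $u_c$ steers every $\xi$ with $|\xi|\le R$ to within $\varepsilon$ of $\xi+c$.*

PROOF. Take $\delta$ with $4R(e^{L\delta}-1)<\varepsilon$. By controllability, the values of $f$ lie in no half-space, so their convex hull is $\mathbb R^n$. Using a large simplex, we find vectors $f_i=f(\xi_i,u_i)$, $1\le i\le m$, and continuous weights $\alpha_i(c)\ge0$ such that $\sum\alpha_i(c)=1$ and $\sum\alpha_i(c)f_i=c/\delta$.

Put $\xi_0=\xi_{m+1}=0$. For $0\le i\le m$, fix a *transfer*, that is, a control steering $\xi_i$ to within $\beta$ of $\xi_{i+1}$ in time less than $\beta$. A *tour* consists of these transfers in order, with the constant control $u_i$ inserted for a time $\alpha_i(c)\delta'/N$ after the transfer to $\xi_i$, $1\le i\le m$. Let $u_c$ consist of $N$ tours, with $\delta'$ chosen to make the total duration $\delta$. This is possible for small $\beta$, and the family is bounded and continuous.

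Let $\zeta$ be the state minus the current point $\xi_i$. A transfer changes $\zeta$ by at most $\beta+(e^{L\beta}-1)|\zeta|$. So, as $\beta\to0$ with $N$ fixed, the final state tends uniformly to $\zeta(\delta)$, where
$$\dot\zeta=f(\xi_{i(t)}+\zeta,u_{i(t)}),\qquad\zeta(0)=\xi,$$
and $i(t)$ runs $N$ times through $1,\dots,m$ with durations $\alpha_i(c)\delta/N$. Here $|\dot\zeta-f_{i(t)}|\le L|\zeta|$ and $\int_0^\delta f_{i(s)}\,ds=c$. For large $N$ we also have $|\int_0^tf_{i(s)}\,ds|\le3R$ for all $t$ and $c$. Hence $|\zeta(t)|\le4Re^{Lt}$ and
$$|\zeta(\delta)-\xi-c|\le4R(e^{L\delta}-1)<\varepsilon.$$
Fix such an $N$, and then take $\beta$ small. □

THEOREM 5.3. *Let Assumption 5.1 hold and let the boundary conditions be (2.8). Suppose that every admissible process satisfies the resolvability condition $\det[D_0+D_1X(t_1)]\ne0$, where $\dot X=f_x(x,u)X$ and $X(t_0)=I$. Then the BVP has at most one solution for every control.*

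PROOF. Suppose that a control $u$ has two solutions $x\neq\tilde x$. Define $h_\eta$ and $G$ as in Section 4.2, and take a closed ball $B\not\ni0$ on which $G$ has degree $\pm1$. Our parameters are $\eta\in B$ and $b\in\mathbb R^n$, $|b|\le1$. Choose $R$ so that all points $x(t)+\theta h_\eta(t)$, $0\le\theta\le1$, and $x(t_1)+b$ have norm at most $R-1$.

Divide $T$ into $N^2$ equal cells, and let $\theta_N$ take the values $0,1/N,\dots,(N-1)/N$ on them cyclically. Apply Lemma 5.2 with $\varepsilon=1/N$ and $\delta\le\tau/N^3$. We construct a control $\hat u$ and its trajectory $y$, starting from $y(t_0)=x(t_0)$. At the left end $s$ of each cell, apply $u_c$ with
$$c=x(s)+\theta_N(s)h_\eta(s)-y(s),$$
and then use $u$ for the rest of the cell. On $[t_1-\delta,t_1]$, steer instead to $x(t_1)+b$ in the same way.

The steering intervals have total length $O(1/N)$. Outside them, $\hat u=u$ and $y=x+\theta_Nh_\eta+O(1/N)$. In particular, $|y|\le R$ there for large $N$, so the construction can be continued through all cells. The trajectory $y$ and the fundamental matrix $X$ of $f_x(y,\hat u)$ depend continuously on $(\eta,b)$.

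We have $\dot h_\eta=\int_0^1f_x(x+\theta h_\eta,u)h_\eta\,d\theta$, and $\theta_N$ becomes uniformly distributed on every subinterval of $T$. Since $f_x$ is bounded, the steering intervals contribute $O(1/N)$ to the integral below. Averaging therefore gives
$$\sup_{t\in T}\Big|\int_{t_0}^t\big[f_x(y,\hat u)h_\eta-\dot h_\eta\big]\,ds\Big|\longrightarrow0,$$
uniformly in $(\eta,b)$. By the Gronwall lemma, $X\eta\to h_\eta$ uniformly. Thus the continuous maps
$$(\eta,b)\longmapsto\big([D_0+D_1X(t_1)]\eta,\ y(t_1)-x(t_1)\big)$$
converge uniformly to $(G(\eta),b)$, which has degree $\pm1$. For large $N$ they have a zero. The corresponding process is admissible, and it violates the resolvability condition because $\eta\ne0$. □

**6. Examples.** In this section $T=[0,1]$.

EXAMPLE 6.1 (the constant is sharp). Let $n\ge1$ and $\varepsilon>0$, and take the periodic conditions $y(1)=y(0)$. We construct a smooth system with $L\le\varepsilon$ that has the two nonresonant solutions $x=0$ and $\tilde x=(1,0,\dots,0)$. Every resonant trajectory with $y(0)=y(1)=0$ will require a control of $L^1$-norm, or impulses of mass, at least $2\lceil n/2\rceil-\varepsilon$.

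Fix $\alpha\in(0,1/4)$. For $1\le i\le n$, choose smooth nonnegative functions $\beta_i$ and $c_i$ of integral 1. The support of $\beta_i$ lies in $(1-\alpha,1)$ for odd $i$ and in $(0,\alpha)$ for even $i$. The support of $c_i$ lies in $T_i=((i-1)/n,i/n)$. Put $G_i(s)=s-\int_0^s\beta_i$, so that $G_i(0)=G_i(1)=0$, and let $\kappa=1/(2\max|G_1'|)\le1/2$. On the ball $|x|\le n+3$ define
$$Y_1=\kappa\,c_1(t)G_1(x_1)-\lambda\sum_{i\ge2}c_i(t)G_i'(x_1)x_i,\qquad Y_i=c_i(t)G_i(x_1)+\lambda x_i\quad(i\ge2),$$
and extend $Y$ smoothly with compact support in $x$. Let $g=\gamma Y$. Both $x$ and $\tilde x$ are equilibria.

For a path $y$ in this ball, put
$$m_i=\int_0^1c_iG_i'(y_1)\,dt,\qquad r=\sum_{i\ge2}\int_0^1c_iG_i''(y_1)y_i\,dt.$$
Taking a Schur complement, we find
$$\det\int_0^1Y_x(y,t)\,dt=\lambda^{n-1}\Big(\kappa m_1+\sum_{i\ge2}m_i^2-\lambda r\Big). \tag{6.1}$$
Choose $\lambda>0$ so small that $\lambda|r|\le\kappa/2$ for all such paths.

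Suppose that, for some $i$, the function $y_1$ avoids the support of $\beta_i$ during $T_i$. Then $m_i=1$. Since $|\kappa m_1|\le1/2$, the bracket in (6.1) is at least $\kappa/2$. Moreover,
$$X_y(1)-I=\gamma\Big(\int_0^1Y_x(y,t)\,dt+O(\gamma)\Big)$$
uniformly in $y$. So, for small $\gamma>0$, all such paths are nonresonant. They include $x$ and $\tilde x$.

For small $\gamma$, a trajectory that starts at $0$ and has control norm or mass at most $n+1$ stays in the ball. If it is resonant, $y_1$ must visit the supports of $\beta_1,\dots,\beta_n$ in order. If it also returns to $0$, the variation of $y_1$ is at least $2\lceil n/2\rceil(1-2\alpha)$. The drift accounts for at most $\gamma\sup|Y|$ of this variation. Taking $\alpha$ and then $\gamma$ small proves the claim. Since $\rho=1$, the factor $2\lceil n/2\rceil$ for $q=1$ cannot be lowered in Theorem 3.2 or Theorem 4.2.

EXAMPLE 6.2 (mean weighted Jacobians do not suffice). Let $x_1,x_2,x_5\in\mathbb R$, $x_3,x_4\in\mathbb R^2$, and $\mathbf e(s)=(\cos s,\sin s)$. Consider
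$$\dot x_1=\dot x_2=0,\qquad \dot x_3=x_2\mathbf e(x_1),\qquad \dot x_4=x_3,\qquad \dot x_5=\langle\mathbf e(x_1),x_4\rangle,$$
with $x_1(0)$, $x_3(0)$, $x_4(1)$, $x_5(0)$, $x_5(1)$ prescribed. Let $z$ solve the homogeneous linearized BVP along any path $y$, and put $S(t)=\int_0^t\mathbf e(y_1)\,ds$. Then $z_1=0$, $z_2$ is constant, and $z_3=z_2S$. Integration by parts gives
$$0=z_5(1)=-z_2\int_0^1|S|^2\,dt.$$
Since $|\dot S|=1$, we get $z_2=0$ and then $z=0$. So no path is resonant, and Theorem 4.4 applies.

However, in the mean weighted Jacobian between the constant paths $0$ and $(2\pi,0,\dots,0)$, the vector $\mathbf e$ averages to zero. That linear BVP has a nontrivial solution, with $z_2=1$ and all other components zero. Thus nonresonance for all Jacobians does not pass to their convex hull.

EXAMPLE 6.3 (two necessary restrictions). Let $z,\zeta\in\mathbb R^2$ and $\phi(s)=2+\arctan s$. Consider
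$$\dot z=u',\qquad \dot\zeta=\phi(z_1)\mathbf e(z_2)+u'',\qquad \zeta(0)=0,\qquad\zeta(1)=(2,0),$$
where $(u',u'')$ ranges over the unit ball of $\mathbb R^4$. Up to sign, the resolvability determinant of any admissible process equals
$$\int_0^1\!\!\int_0^1\phi'(z_1(t))\,\phi(z_1(s))\cos\big(z_2(t)-z_2(s)\big)\,ds\,dt.$$
It is positive because $|z_2(t)-z_2(s)|\le1$. Yet the zero control has infinitely many solutions, with $z=(0,2\pi m)$, $m\in\mathbb Z$. So the conclusion of Theorem 5.3 can fail for a compact control domain, in agreement with [18, Remark 4.5].

Similarly, the system $\dot z=w$ with the nonlinear condition $\phi(z_1(0))\mathbf e(z_2(0))=(2,0)$ has infinitely many solutions and is never resonant. Hence Theorems 4.2, 4.4, and 5.3 do not extend to arbitrary nonlinear boundary conditions, although Remark 3.3 does.
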